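# Nearly minimax goodness of fit tests for maximum entropy distributions on unknown manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether $N$ independent noiseless observations from an unknown closed $m$-dimensional manifold of class $C^{1+\tau}$ follow a maximum entropy distribution on that manifold. Densities are bounded above and away from zero. The alternatives have smoothness $s\ge m/4$ and are separated from the null hypothesis by their entropy deficit. For known $m,\tau,s$ and known norm bounds, we construct a test which detects deficits of order
$$N^{-\frac{4s}{4s+m}}+N^{-\frac{8(1+2\tau/m)}{4+m/s+m/\tau}},$$
up to a power of $\log N$. We prove a matching lower bound, again up to logarithms, in two cases. The first is uniformity, for every $s\ge m/4$. The second is a parametric family of $C^s$ densities, such as the von Mises–Fisher family, for $m/4\le s\le 1+\tau$. In both cases, not knowing the manifold leaves the classical exponent unchanged if and only if $\tau(m+4\tau)(m+4s)\ge m^2s$.

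## 1 Introduction

Data in directional statistics, shape analysis and manifold learning lie on a submanifold $M$ of $\mathbb R^d$. The basic models for such data maximize the Shannon entropy under moment constraints. Without constraints one obtains the uniform distribution, and with a prescribed mean the von Mises–Fisher density, proportional to $\exp(\theta^{\mathrm T}x)$.

Leonenko, Makogin and Cadirci (2020) introduced three generalized von Mises–Fisher families on the sphere and tested their fit by estimating the difference between the maximal and the actual entropy. We call this difference the entropy deficit. Extending Penrose and Yukich (2013), they proved that the nearest neighbour estimator of entropy is consistent for bounded, compactly supported densities on any $C^1$ manifold. That estimator needs only the dimension of $M$. This raises the question of whether the test, too, can dispense with knowledge of $M$, and how small a deficit can then be detected.

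On a known domain, the smallest detectable squared $L^2$ distance for $s$-smooth alternatives is $N^{-4s/(4s+m)}$; see Ingster (1987), Arias-Castro et al. (2018) and Li and Yuan (2019). Ebner et al. (2018) studied nearest neighbour tests on a given manifold, and Berrendero et al. (2012) tested uniformity on an unknown set of full dimension. For unknown manifolds, Divol (2022) estimated the volume measure in Wasserstein distance. Berenfeld and Hoffmann (2021) asked whether the regularity of $M$ limits the estimation of a smoother density. We know of no earlier minimax rate for testing the fit of a density with respect to an unknown volume measure.

Put
$$r_0=\frac{4s}{4s+m},\qquad r_1=\frac{8(1+2\tau/m)}{4+m/s+m/\tau},\qquad r=\min(r_0,r_1).\tag{1}$$
We consider closed $C^{1+\tau}$ manifolds, densities bounded above and below, and $s\ge m/4$. Theorem 5.1 shows that deficits of order $N^{-r}$ are detectable, up to logarithms. Theorem 6.1 shows that $r$ is the best exponent for uniformity, and also for parametric $C^s$ families if $s\le1+\tau$. For $s>1+\tau$, smoothness is understood in the sense of Definition 2.2.

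The exponent $r_1$ has a geometric origin. Wrinkles of wavelength $\delta$ can enlarge the volume by a fraction $\delta^{2\tau}$, as in the construction of Nash (1954). If they are placed where the density is low, then a non-uniform sample looks uniform. Only observations within distance $\delta$ of each other reveal the wrinkles, and the uncertainty about the tangent plane masks most of what they reveal. In effect, a departure of amplitude $\rho$ is observed with sample size
$$\min\big(N,\;N^{2+4\tau/m}\rho^{m/(2\tau)}\big).$$
Substituting this for $N$ in Ingster's rate gives (1).

Our test uses the local polynomial patches of Aamari and Levrard (2019), joined by a partition of unity as in Divol (2022). It corrects their volume by means of close pairs. Local polynomials and close pairs were combined for variance estimation in regression by Aronow and Lopatto (2026); see also Dobriban et al. (2026). The kernel that doubles the order of the bias goes back to Bickel and Ritov (1988).

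Section 2 fixes notation, and Section 3 states the hypotheses. Section 4 treats integration over an unknown manifold. The test is constructed in Section 5, and the lower bound is proved in Section 6.

## 2 Preliminaries

Fix integers $1\le m<d$ and numbers $\tau,s>0$, $L\ge1$, and put $\beta=1+\tau$. For integer $\beta$, the Hölder space $C^\beta$ consists of functions with Lipschitz derivatives of order $\beta-1$. We write $B(x,a)$ for Euclidean balls, $\nu$ for the volume measure of $M$, and $\|\cdot\|$ for the norm of $L^2(\nu)$. Positive constants $c,C$ depend only on the fixed parameters of the problem, and $N$ is always large.

**Definition 2.1.** The class $\mathcal P$ consists of the pairs $(M,f)$ with the following properties.

1. $M\subset B(0,2)\subset\mathbb R^d$ is a compact $m$-dimensional submanifold without boundary.
2. For each $x\in M$, the set $M$ coincides in $B(x,1/L)$ with $\{x+z+g_x(z):z\in T_xM\}$. Here $g_x:T_xM\to T_xM^\perp$ satisfies $g_x(0)=0$, $Dg_x(0)=0$ and $\|g_x\|_{C^\beta}\le L$.
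3. $f$ is a probability density with respect to $\nu$, and $1/L\le f\le L$.

Thus $1/L\le\nu(M)\le L$, and $\nu(B(x,a))\asymp a^m$ for $x\in M$ and small $a$.

**Definition 2.2.** A function $e$ on $M$ belongs to $\mathcal H^s(M,L)$ if for each $x\in M$ it can be written as $\tilde e\circ P$ on $M\cap B(x,1/L)$. Here $\|\tilde e\|_{C^s}\le L$, and $P$ is an orthogonal projection of rank $m$ with $|Pv|\ge|v|/L$ for $v\in T_xM$.

For $s\le\beta$ this is the usual Hölder ball, up to constants. For $s>\beta$ smoothness depends on the chart, and the definition asks for one good projection near each point.

For finite measures put $\mathrm{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity decreases under measurable maps. It is subadditive over products of probability measures, and
$$\int\frac{(d\mu-d\mu')^2}{d\mu+d\mu'}\le2\,\mathrm{Hel}^2(\mu,\mu').\tag{2}$$

**Lemma 2.1** (Last and Penrose, 2017, Chapter 18). *Let $\mathcal Z$ be a Poisson process with finite intensity measure $\mu$. Every square integrable functional $\Phi$ satisfies*
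$$\operatorname{Var}\Phi(\mathcal Z)\le\mathbf E\int\big(\Phi(\mathcal Z\cup\{x\})-\Phi(\mathcal Z)\big)^2\mu(dx).$$

**Lemma 2.2.** *Let $p\ge0$ be a compactly supported, twice continuously differentiable function with $\int|D^2p|^2/p\le C$. Let $V$ be a centred Gaussian vector and $p_a=\mathbf E\,p(\cdot-\sqrt aV)$. Then $\mathrm{Hel}(p,p_1)\le C\,\mathbf E|V|^2$.*

*Proof.* We have $\partial_ap_a=\frac12\operatorname{tr}(\operatorname{Cov}(V)D^2p_a)$. The Cauchy–Schwarz inequality gives $\int|D^2p_a|^2/p_a\le\int|D^2p|^2/p$. Hence the $L^2$ norm of $\partial_a\sqrt{p_a+\varepsilon}$ is at most $C\,\mathbf E|V|^2$. Integrate over $a\in[0,1]$ and let $\varepsilon\downarrow0$. ∎

## 3 Maximum entropy distributions and the entropy deficit

Let $\Theta$ be a compact subset of a Euclidean space. Let $F_\theta$, $\theta\in\Theta$, be Borel functions on $B(0,2)$, uniformly bounded above and away from zero. We assume that $\theta\mapsto F_\theta$ is Hölder continuous in the supremum norm, and put $f_{\theta,M}=F_\theta/\int_MF_\theta\,d\nu$.

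Examples are $F\equiv1$ and the three families of Leonenko et al. (2020),
$$\exp\Big(\frac\kappa\alpha|\mu^{\mathrm T}x|^\alpha\operatorname{sgn}(\mu^{\mathrm T}x)\Big),\qquad\exp\Big(-\frac{\kappa}{2^\alpha\alpha}|x-\mu|^{2\alpha}\Big),\qquad\exp\Big(\frac\kappa\alpha|\mu^{\mathrm T}x|^\alpha\Big),$$
with $(\alpha,\kappa,\mu)$ in a compact set on which $\alpha>0$. These families are bounded in $C^s$ if $\alpha\ge s$.

**Definition 3.1.** Let $H(f)=-\int f\log f\,d\nu$. The *entropy deficit* is
$$D(M,f)=\inf_\theta\Big\{-\int f\log f_{\theta,M}\,d\nu\Big\}-H(f).$$

On the sphere this is the population version of the likelihood-based statistic of Leonenko et al. (2020).

Let $\mathcal F=\{aF_\theta:\theta\in\Theta,\ 1/C\le a\le C\}$, with $C$ so large that $\mathcal F$ contains all $f_{\theta,M}$. This class has a $1/N$-net $\mathcal F_N\subset\mathcal F$ in the supremum norm with at most $N^C$ elements.

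**Lemma 3.1.** *On $\mathcal P$ we have $D(M,f)\asymp\inf_{F\in\mathcal F}\|f/F-1\|^2$.*

*Proof.* Let $F=aF_\theta$ and $Z=\int F\,d\nu$. Then
$$\int\Big(f\log\frac fF-f+F\Big)d\nu=\int f\log\frac f{f_{\theta,M}}\,d\nu+(Z-1-\log Z).$$
The last bracket is nonnegative and vanishes at $Z=1$. The integrand on the left is comparable to $(f/F-1)^2$. ∎

We observe $N$ independent points from an unknown $(M,f)\in\mathcal P$ and test

- $H_0$: $f=f_{\theta,M}$ for some $\theta\in\Theta$, against
- $H_1(\Delta)$: $D(M,f)\ge\Delta$, and $f/F_\theta\in\mathcal H^s(M,L)$ for all $\theta\in\Theta$.

Denote by $R_N(\Delta)$ the infimum, over all tests, of the sum of the largest error probability under $H_0$ and the largest under $H_1(\Delta)$.

## 4 Integration over an unknown manifold

Put $h=(N^{-1}\log^2N)^{1/m}$, and call the first half of the observations the pilot sample. Let $\mathcal E$ be the event that each point of $M$ lies within $c_*h$ of a pilot point, where $c_*$ is a small constant. A union bound over a net gives $\mathbb P(\mathcal E^c)\le Ch^{-m}e^{-cNh^m}\to0$.

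**Lemma 4.1.** *Let $0<\delta\le h\le b\le c$ and $x\in M$. Let $\varphi$ be a smooth function supported in $B(x,2b)$ with $|D^j\varphi|\le C_jh^{-j}$ for all $j$. From $\varphi$ and the pilot sample one can construct a number $c_\varphi$ and functions $\Phi_\varphi,\Psi_\varphi$ such that, on $\mathcal E$ and for $y,y'\in M$,*
$$|\Phi_\varphi(y)-\varphi(y)|\le Ch^\tau\mathbf 1_{B(x,Cb)}(y),\qquad|\Psi_\varphi(y,y')|\le C\frac{h^{2\tau}}{\delta^m}\mathbf 1_{B(x,Cb)}(y)\,\mathbf 1\{|y-y'|\le C\delta\},\tag{3}$$
$$\Big|\int\Phi_\varphi\,d\nu-\iint\Psi_\varphi\,d\nu\,d\nu-c_\varphi\Big|\le Cb^m(\delta^{2\tau}+h^{4\tau}).\tag{4}$$

*Proof.* A maximal $h/4$-separated subset of the pilot sample gives a smooth partition of unity on $M$. Its members are supported in balls of radius $h$ with bounded overlap, and their derivatives of order $j$ are $O(h^{-j})$. At most $C(b/h)^m$ of them meet the support of $\varphi$. By summation, we may assume that $b=h$, that $x$ is a pilot point, and that $\varphi$ is supported in $B(x,h)$.

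*Step 1: a polynomial patch.* Consider the maps $\sigma(z)=x+Oz+p(z)$ on a small ball in $\mathbb R^m$. Here $O$ is a linear isometry, and $p$ has bounded coefficients and only terms of degrees $2,\dots,\lceil\beta\rceil-1$. Every $y$ in a ball of fixed radius about $x$ has a nearest point $\sigma(\zeta(y))$ on the patch, and $\zeta$ has uniformly bounded derivatives of each order. Put $u(y)=y-\sigma(\zeta(y))$.

Choose a patch with $|u|\le Ch^\beta$ at all pilot points in $B(x,9h)$. The Taylor polynomial of $g_x$ shows that one exists. Taking the first such patch in a countable dense list makes the choice measurable.

In the graph chart at $x$, the function $u$ has bounded $C^\beta$ norm. Its Taylor polynomial $Q$ is therefore $O(h^\beta)$ on a $Cc_*h$-dense subset of the ball of radius $8h$. On this ball, Markov's inequality for polynomials gives $\sup|\nabla Q|\le Ch^{-1}\sup|Q|$. For small $c_*$ it follows that $\sup|Q|\le Ch^\beta$. Hence the derivatives of $u$ of order $j<\beta$ are $O(h^{\beta-j})$ there.

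Since $\sigma(\zeta(y))=y-u(y)$, the derivative of $\zeta$ in this chart is within $o(1)$ of a fixed isometry. So $z=\zeta(y)$ is a $C^\beta$ chart of $M$ covering $\{|z|\le7h\}$. In it, $y=\sigma(z)+u(z)$, and $h^{-\beta}u(h\,\cdot)$ is bounded in $C^\beta$.

*Step 2: the volume element.* Differentiating $u\cdot\partial_j\sigma=0$ gives
$$\partial_iy\cdot\partial_jy=\Gamma_{ij}+\partial_iu\cdot\partial_ju,\qquad\Gamma_{ij}=\partial_i\sigma\cdot\partial_j\sigma-2u\cdot\partial_{ij}\sigma.$$
The matrix $\Gamma$ is a known function of $y$. Write $\Gamma^{ij}$ for its inverse and sum over repeated indices. Then
$$d\nu=\sqrt{\det\Gamma}\,\Big(1+\tfrac12\Gamma^{ij}\partial_iu\cdot\partial_ju+O(h^{4\tau})\Big)dz.\tag{5}$$

Let $\psi$ be a smooth even kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\tau\rceil$. Put $\psi_\delta=\delta^{-m}\psi(\cdot/\delta)$ and $K=2\psi_\delta-\psi_\delta*\psi_\delta$. With $w=(\varphi\circ\sigma)\sqrt{\det(D\sigma^{\mathrm T}D\sigma)}$, define
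$$c_\varphi=\int w\,dz,\qquad\Phi_\varphi(y)=\frac{w(\zeta(y))}{\sqrt{\det\Gamma(y)}},$$
$$\Psi_\varphi(y,y')=\frac{\Phi_\varphi(y)\,\Gamma^{ij}(y)}{4\sqrt{\det\Gamma(y')}}\;\partial_{ij}K\big(\zeta(y)-\zeta(y')\big)\,|u(y)-u(y')|^2,$$
and set both functions to zero outside $B(x,6h)$. The bounds (3) follow from $|u|\le Ch^\beta$ and $|Du|\le Ch^\tau$.

*Step 3: the bias.* Fix $i,j$ and put $a=w\Gamma^{ij}$. By (3) and (5), it suffices to prove
$$\frac12\iint\partial_{ij}K(z-z')\,a(z)\,|u(z)-u(z')|^2dz\,dz'=\int a\,\partial_iu\cdot\partial_ju\,dz+O(h^m\delta^{2\tau}).\tag{6}$$
Write $[U]=U(z)-U(z')$. If $U$ is supported in $\{|z|\le2h\}$, then integration by parts gives
$$\int\partial_iU\,\partial_jV-\frac12\iint\partial_{ij}K(z-z')[U][V]=\int(\partial_iU-\psi_\delta*\partial_iU)(\partial_jV-\psi_\delta*\partial_jV).$$
The right side is at most $Ch^m\delta^{2\tau}$ times the product of the $C^\beta$ seminorms of $U$ and $V$. This product is bounded for $(U,V)=(au,u)$ and for $(U,V)=(a,|u|^2)$. Moreover,
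$$\partial_i(au)\cdot\partial_ju-\tfrac12\partial_ia\,\partial_j|u|^2=a\,\partial_iu\cdot\partial_ju,$$
$$[au]\cdot[u]-\tfrac12[a]\,[|u|^2]=\tfrac12\big(a(z)+a(z')\big)\,|[u]|^2.$$
Since $K$ is even, (6) follows. ∎

## 5 Goodness of fit test on an unknown manifold

Let $h\le b=o(1)$, and let $x_1,\dots,x_J$ be a maximal $b/2$-separated subset of the pilot sample. Then $J\le Cb^{-m}$, and on $\mathcal E$ the balls $B(x_j,b)$ cover $M$. Put $\varphi_j=\chi(|\cdot-x_j|/b)$, where $\chi$ is smooth and $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$.

**Lemma 5.1.** *On $\mathcal E$, every $e\in\mathcal H^s(M,C)$ satisfies*
$$\|e\|^2\le Cb^{-m}\sum_j\Big(\int\varphi_je\,d\nu\Big)^2+Cb^{2s}.$$

*Proof.* Fix $i$ and a large constant $A$. On $M\cap B(x_i,2Ab)$ we have $e=Q\circ P+O(b^s)$, where $Q$ is a polynomial of degree less than $s$ and $P$ is the projection of Definition 2.2. Let $S$ be the maximum of $|Q\circ P|$ on $M\cap\overline B(x_i,Ab)$, attained at $y$.

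The projection of this set contains a ball of radius $cAb$ about $Px_i$. Hence $|\nabla Q|\le CS/(Ab)$ on the concentric ball of radius $2Ab$, with $C$ independent of $A$. Choose $j$ with $|x_j-y|\le b$. For large $A$, the function $Q\circ P$ has constant sign and modulus at least $S/2$ on the support of $\varphi_j$. Therefore
$$\sup_{M\cap B(x_i,b)}|e|\le Cb^{-m}\Big|\int\varphi_je\,d\nu\Big|+Cb^s.$$
Square, multiply by $b^m$ and sum over $i$. Each $j$ occurs a bounded number of times. ∎

Let $F\in\mathcal F$. From $2n$ further observations $X_i,X_l'$ form the vector $\hat\Lambda\in\mathbb R^J$ with entries
$$\hat\Lambda_j=b^{-m/2}\Big(\frac1n\sum_{i=1}^n\frac{\Phi_{\varphi_j}(X_i)}{F(X_i)}-\frac1{n^2}\sum_{i,l=1}^n\frac{\Psi_{\varphi_j}(X_i,X_l')}{F(X_i)F(X_l')}-c_{\varphi_j}\Big).$$
Compute a copy $\hat\Lambda'$ from another $2n$ observations, and put $T(F)=\hat\Lambda^{\mathrm T}\hat\Lambda'$. We repeat this on $\lceil\log^2N\rceil$ disjoint groups, so that $n\asymp N/\log^2N$. The test statistic is
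$$\hat T_N=\min_{F\in\mathcal F_N}\operatorname{median}T(F).$$

**Theorem 5.1.** *Let $\tau>0$ and $s\ge m/4$, and let $r$ be given by (1). There are constants $k,c_1>0$ with the following property. Put*
$$\rho^2=N^{-r}\log^kN,\qquad b=(\rho/\log N)^{1/s},\qquad\delta=\min\{h,(\rho/\log N)^{1/(2\tau)}\}.$$
*The test which rejects when $\hat T_N>c_1\rho^2$ has error probabilities tending to zero, uniformly over $H_0$ and $H_1(\rho^2)$. In particular, $R_N(N^{-r}\log^kN)\to0$.*

*Proof.* Since $mr_0/(2s)\le1$, we have $b\ge h$ for large $k$. Since $r_1<8\tau/m$, we have $h^{4\tau}=o(\rho)$. We condition on a pilot sample in $\mathcal E$.

Put $e=f/F-1$ and $\Lambda=\mathbf E\hat\Lambda$, and let $\Lambda^0_j=b^{-m/2}\int\varphi_je\,d\nu$. Then
$$b^{m/2}\Lambda_j=\int\Phi_{\varphi_j}(1+e)\,d\nu-\iint\Psi_{\varphi_j}(y,y')(1+e(y))(1+e(y'))\,d\nu\,d\nu-c_{\varphi_j}.$$
The function $e$ is bounded, and the balls $B(x_j,Cb)$ have bounded overlap. So (3) and (4) give
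$$|\Lambda-\Lambda^0|\le Ch^\tau\|e\|+C(\delta^{2\tau}+h^{4\tau}).$$

Under $H_0$, some $F\in\mathcal F_N$ has $\|e\|\le C/N$, and for this $F$ we get $|\Lambda|=o(\rho)$. Under $H_1(\rho^2)$, Lemma 3.1 gives $\|e\|\ge c\rho$ for every $F\in\mathcal F_N$. Lemma 5.1 then gives $|\Lambda|^2\ge2c_1\rho^2$ for a suitable $c_1$.

Next we bound the variance. For a unit vector $a\in\mathbb R^J$, the function $b^{-m/2}\sum_j|a_j|\mathbf 1_{B(x_j,Cb)}$ has bounded $L^2(\nu)$ norm. Thus (3) and the Hoeffding decomposition of the double sum yield
$$\operatorname{Var}(a^{\mathrm T}\hat\Lambda)\le Cv,\qquad v=\frac1n+\frac{h^{4\tau}}{n^2\delta^m}.$$
Consequently $\mathbf ET(F)=|\Lambda|^2$ and $\operatorname{Var}T(F)\le C(v|\Lambda|^2+v^2J)$. If $\delta=h$, then $v\le C/n$. In either case,
$$\frac{v\sqrt J}{\rho^2}\le(\log N)^C\Big(N^{-1}\rho^{-2-\frac m{2s}}+N^{-2-\frac{4\tau}m}\rho^{-2-\frac m{2s}-\frac m{2\tau}}\Big)\le2(\log N)^{C-k},$$
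where $C$ does not depend on $k$. Take $k>C$.

By Chebyshev's inequality, each $T(F)$ considered above falls on the correct side of $c_1\rho^2$ with probability at least $0.9$. Its median therefore errs with probability at most $e^{-c\log^2N}$. A union bound over $\mathcal F_N$ completes the proof. ∎

**Remark 5.1.** If $M$ is known, take $\Phi_\varphi=\varphi$, $\Psi_\varphi=0$ and $c_\varphi=\int\varphi\,d\nu$. The same proof gives the exponent $r_0$.

## 6 Optimality of the test

In this section $s\ge m/4$, the constant $L$ is sufficiently large, and one of the following conditions holds:

- **(a)** $s\le1+\tau$ and $\sup_\theta\|F_\theta\|_{C^s}<\infty$;
- **(b)** $\Theta$ is a single point, as in the test of uniformity.

### 6.1 Reduction to Poisson processes

Fix a smooth closed hypersurface $M_0$ of $\mathbb R^{m+1}\subset\mathbb R^d$ which lies in $B(0,2)$ and contains the disc $\{(z,0):|z|\le1\}$. For $g$ supported in $\{|z|\le3/4\}$, let $M_g$ be obtained by replacing the disc with the graph of $g$. All functions $g$ below have $C^1$ norm $o(1)$ and $C^\beta$ norm bounded independently of $L$. So $M_g$ satisfies Definition 2.1.

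Place $J\asymp b^{-m}$ disjoint cubes of side $b$, called bins, in $\{|z|\le1/4\}$. Let $\phi_j$ be a rescaled copy of a fixed smooth bump of height one, supported in the middle half of the $j$th bin. Put $\phi_\xi=\sum_j\xi_j\phi_j$. We regard $\phi_\xi$ as a function on the graph, extended by zero to the rest of $M_g$. The null hypothesis will have $\xi=0$, and the alternative will have $\xi$ uniform on $\{-1,1\}^J$. Fix a member $F_0$ of the family.

**Lemma 6.1.** *Let $b\le N^{-c}$ and $N^{-3/4}\le A\le b^s$, and let $q_\xi$ be $1+A\phi_\xi$ or $1/(1+A\phi_\xi)$. Let $\xi$ be uniform on $\{-1,1\}^J$, and let $g$ be random. In case (a), suppose that $\|g-G\|_\infty^{\min(s,1)}=o(A)$ for some $G$ independent of $\xi$. Then, with probability tending to one, the density $f\propto q_\xi F_0$ on $M_g$ satisfies $H_1(cA^2)$.*

*Proof.* The function $q_\xi$ is bounded in $C^s$ as a function of $z$. With (a) or (b), this gives the required smoothness of $f/F_\theta$.

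Suppose that $D(M_g,f)<cA^2$. By Lemma 3.1, $A\phi_\xi$ is within $C\sqrt cA$ in $L^2(dz)$ of a function $\pm\log(aF_\theta/F_0)(z,g(z))$ with $a\asymp1$. At a cost $o(A)$, we may replace $g$ by $G$ and restrict $(a,\theta)$ to a grid with $N^C$ points. The resulting functions are independent of $\xi$.

For small $c$, two sign vectors that are this close to the same function differ in at most $J/4$ places. The probability is therefore at most $N^Ce^{-J/8}\to0$. ∎

Now let $n=CN$, and consider a Poisson process with intensity $nq_\xi\,d\nu$ on $M_g$. Retain each point $x$ with probability $F_0(x)/\sup F_0$. For large $C$, at least $N$ points remain with probability tending to one, and $N$ of them form a sample from $f\propto q_\xi F_0$. So $R_N(cA^2)\to1$ will follow once the null and alternative mixtures of these processes have total variation distance tending to zero.

### 6.2 Random manifolds

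Until the proof of Theorem 6.1 we assume $r_1<r_0$. Put $t=\tau/m$ and $t'=\tau/s$. Our assumptions say that $(1+4t)(4t+t')<1$ and $t'\le4t$. Hence $4t<1$. Considering $t<1/10$ and $t\ge1/10$ separately, we also get $t+t'<1/2$.

Put $\varepsilon=n^{-1/m}$, and define $\delta,\eta,b,I$ by
$$\delta=\varepsilon\eta,\qquad b^s=\delta^{2\tau},\qquad I=n\eta^{m+4\tau}=\frac{b^{-m/2}}{\log N}.$$
Up to powers of $\log N$, we have $\delta^{4\tau}=N^{-r_1}$, $b^m=N^{-mr_1/(2s)}$ and $\eta^m=N^{-(1-t')/(1+4t+t')}$. It follows that
$$2\tau<s,\qquad\varepsilon\le b,\qquad\varepsilon\le\eta,\qquad n\eta^{3m}\le N^{-c},\qquad\delta^{4\tau}I\le1/\log N.\tag{7}$$
Fix $\lambda\in(4t,1)$ so close to $4t$ that $n\eta^{2m+4\tau/\lambda}\le N^{-c}$, and put $\ell_0=\varepsilon\eta^{4t/\lambda}$. Then $\delta/\ell_0\le N^{-c}$.

We take $g=G+\chi Y$, where $\chi$ is a smooth cutoff equal to one on $\{|z|\le1/2\}$ and supported in $\{|z|\le3/4\}$. The fine field $Y$ carries the wrinkles, and the coarse field $G$ masks them.

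**The coarse field.** Consider the scales $\ell=2^{-i}\varepsilon\ge\ell_0/2$, $i\ge0$. For each scale, let $Q$ run through the cubes of the grid $\ell\mathbb Z^m$ that meet $\{|z|\le1/2\}$, and let $z_Q$ be their centres. Put
$$G(z)=\sum_{\ell,Q}\ell a_\ell\,\chi_0\Big(\frac{z-z_Q}\ell\Big)\,U_Q^{\mathrm T}\Big(1,\frac{z-z_Q}\ell\Big),\qquad a_\ell=\varepsilon^\tau(\ell/\varepsilon)^{\lambda m/4}.$$
Here $\chi_0$ is smooth, equal to one on $[-1,1]^m$ and supported in $[-2,2]^m$. The vectors $U_Q\in\mathbb R^{m+1}$ are independent, with density $p_*(u)\propto\prod_i(1-u_i^2)_+^4$. Since $\lambda m/4>\tau$,
$$\|G\|_{C^\beta}\le C,\qquad|D^j\nabla G|\le C_j\varepsilon^\tau\ell_0^{-j}.\tag{8}$$

**The fine field.** Take a Poisson process of intensity $\delta^{-m}$ in $\mathbb R^m$, and delete every point that has another point within $5\delta$ (Matérn, 1960). The remaining points have intensity $c_0\delta^{-m}$. Keep each remaining point $v$ independently with probability $\frac12+\pi(v)$, where $\pi$ is chosen below. Put $\omega(z)=\sum_va((z-v)/\delta)$, where the sum is over the kept points and $a\ne0$ is smooth and supported in the unit ball.

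Let $\Xi_1,\Xi_2$ be independent Gaussian fields of unit variance, obtained by convolving white noise with a smooth function supported in $B(0,1/2)$. Put
$$Y(z)=\delta\sqrt\gamma\,\big(\Xi_1(z/\delta)\cos\omega(z)+\Xi_2(z/\delta)\sin\omega(z)\big),\qquad\gamma=\frac{\delta^{2\tau}}{\log^2N}.$$
Given $\omega$, this field has constant variance. Therefore
$$Y(z)\sim\mathcal N(0,\gamma\delta^2)\ \text{ is independent of }\ \nabla Y(z)\overset{d}=\sqrt\gamma\,\big(Z+Z_0\,\delta\nabla\omega(z)\big),\tag{9}$$
where $Z=\nabla\Xi_1(0)$ and $Z_0$ is an independent standard normal variable.

**Lemma 6.2.** *Let $A=c\gamma$ with $c$ small, and let $q_\xi=1/(1+A\phi_\xi)$. There are functions $\pi_j$ with $|\pi_j|\le1/4$, supported within $C\delta$ of the support of $\phi_j$, such that for $\pi=\sum_j\xi_j\pi_j$ the quantity*
$$q_\xi(z)\,\mathbf E\big[\sqrt{1+|\nabla g(z)|^2}\,\big|\,G,\xi\big]$$
*differs from its value at $\xi=0$ by $O(N^{-2})$. Moreover, $\pi_j(v)$ depends on $G$ only in $B(v,C\delta)$ and has bounded first and second derivatives in each $U_Q$.*

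*Proof.* Only points with $|z|<1/2$ matter. Put
$$w(p,y)=\mathbf E\sqrt{1+|p+\sqrt\gamma(Z+Z_0y)|^2},\qquad k(p,y)=c_0\gamma^{-1}\big(w(p,\nabla a(y))-w(p,0)\big).$$
By Taylor's formula, $k$ has uniformly bounded derivatives in $p$, and it tends to $\frac12c_0|\nabla a(y)|^2$ as $p,\gamma\to0$. The bumps in $\omega$ have disjoint supports. So by (9) the conditional expectation equals $w_0(z)+\gamma\,\mathcal T\pi(z)$, where $w_0$ is its value for $\pi=0$ and
$$\mathcal T\pi(z)=\int k(\nabla G(z),y)\,\pi(z-\delta y)\,dy.$$
It suffices to solve $\mathcal T\pi_j=(A/\gamma)\phi_jw_0$ up to $O(N^{-2})$.

Write $\mathcal T=T_0(\mathrm{Id}-\mathcal S)$, where the function $T_0=\mathcal T1$ is bounded away from zero. Then $\mathcal S\pi(z)$ is a weighted average of $\pi(z)-\pi(z-\delta y)$. In the norms $|\pi|_i=\max_{l\le i}\ell_0^l\|D^l\pi\|_\infty$, the bounds (8) give
$$|\mathcal S\pi|_i\le C_i(\delta/\ell_0)\,|\pi|_{i+1}.$$
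Take $\pi_j=(A/\gamma)\sum_{i<i_0}\mathcal S^i(\phi_jw_0/T_0)$. The residual is $O((\delta/\ell_0)^{i_0})$, which is $O(N^{-2})$ for a large fixed $i_0$. The other assertions follow from this finite formula. ∎

**Truncation and tilting.** The prior needs a bounded field. Let $(\chi_i)$ be a smooth $\mathbb Z^m$-periodic partition of unity. Replace each $\Xi$ by the sum of those terms $\chi_i\Xi$ whose $C^{\beta+1}$ norm is at most $\log N$. Near a given point, this changes $\Xi$ with probability at most $Ce^{-c\log^2N}$, so Lemma 6.2 remains true. The truncated field satisfies
$$\|Y\|_{C^\beta}\le C,\qquad|Y|\le C\delta^\beta,\qquad|\nabla Y|\le C\delta^\tau.$$
Given $(G,\xi)$, its restrictions to sets at distance more than $R\delta$ are independent, for a constant $R\ge1$. Denote this conditional law by $\mathbb P^\circ$, and put
$$W=q_\xi\sqrt{1+|\nabla g|^2},\qquad\overline W_\xi=\mathbf E^\circ W,\qquad\vartheta=\varepsilon^\tau\delta^\tau.$$
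Then $|W/\overline W_\xi-1|\le C\vartheta$ and $\overline W_\xi=\overline W_0+O(N^{-2})$. By (7) and $4t<1$,
$$N^{-2}\le\vartheta^2\le\eta^{4\tau},\qquad\vartheta^4\le\delta^{4\tau}\eta^{4\tau}.\tag{10}$$

Under our prior, $G$ is independent of $\xi$. Given $(G,\xi)$, the field $Y$ has density proportional to $\exp(n\int_{|z|\le1}W\,dz)$ with respect to $\mathbb P^\circ$. This tilt cancels the exponential factor in the Poisson likelihood.

### 6.3 Locations of the observations

Points outside the graph carry no information. The other points are $(x,g(x))$ for $x$ in a finite set $\mathcal Z\subset\mathbb R^m$. We call $x$ the location and $g(x)$ the height. Join two locations if their distance is at most $R\delta$, and call the connected components clusters.

**Lemma 6.3.** *Uniformly in $(G,\xi)$, the conditional law of $\mathcal Z$ is within $o(1)$ in total variation of the Poisson law with intensity $n\overline W_0$.*

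*Proof.* Put $V=W/\overline W_\xi$. Relative to the product of $\mathbb P^\circ$ and the Poisson law with intensity $n\overline W_\xi$, the pair $(Y,\mathcal Z)$ has density proportional to $\prod_{x\in\mathcal Z}V(x)$. So the density $\mathcal L$ of $\mathcal Z$ is proportional to the product, over clusters $\mathcal C$, of $\mathbf E^\circ\prod_{x\in\mathcal C}V(x)$.

Add a point $x$. Suppose that its cluster contains $k(x)$ other points, and let $\Pi$ be the product of $V$ over them. Since $\mathbf E^\circ V(x)=1$,
$$\Big|\frac{\mathcal L(\mathcal Z\cup\{x\})}{\mathcal L(\mathcal Z)}-1\Big|=\Big|\mathbf E^\circ(V(x)-1)\Big(\frac\Pi{\mathbf E^\circ\Pi}-1\Big)\Big|\le C\vartheta\min\big(2,e^{Ck(x)\vartheta}-1\big)\le Ck(x)\vartheta^2.$$
Apply Lemma 2.1 to $\sqrt{\mathcal L}$. Its variance under the Poisson law is at most $Cn\vartheta^4\sup_x\mathbf E\,k(x)^2$, where the expectation is under the true law of $\mathcal Z$.

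Under the true law, $\mathcal Z$ can be realized inside a Poisson process of intensity $2n$. Comparison with a branching process of mean $Cn\delta^m=C\eta^m\to0$ gives $\mathbf E\,k(x)^2\le C\eta^m$. By (7) and (10), the variance is at most $C\delta^{4\tau}I\to0$, so the Hellinger distance tends to zero. Replacing $\overline W_\xi$ by $\overline W_0$ costs $O(1/N)$. ∎

We may therefore assume that, given $G$, the set $\mathcal Z$ is Poisson with intensity $n\overline W_0$. Then $(G,\mathcal Z)$ is independent of $\xi$. Since $n\eta^{3m}\to0$, we may also assume that every cluster has at most three points.

Call a cluster *active* if it lies in a bin and contains two points within distance $\delta$. For an active cluster $\mathcal C$, let $x$ be one of these two points, and let $\rho_2(x)$ be the distance from $x$ to its second nearest neighbour in $\mathcal Z$. Put
$$\iota_{\mathcal C}=\iota(\rho_2(x)),\qquad\iota(a)=\min\big\{1,\ \eta^{4\tau}\max(1,\varepsilon/a)^{\lambda m}\big\}.$$
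Note that $\iota(a)=1$ for $a\le\ell_0$. In particular, $\iota_{\mathcal C}=1$ if $\mathcal C$ has three points.

**Lemma 6.4.** *We have $\mathbf E\sum_{\mathcal C}\iota_{\mathcal C}\le CI$ and $\mathbf E\sum'\iota_{\mathcal C}\iota_{\mathcal C'}\to0$, where $\sum'$ runs over pairs of distinct active clusters in the same bin.*

*Proof.* Let $d_x$ be the distance from a fixed point $x$ to $\mathcal Z$. Then $\mathbb P(d_x<a\mid G)\le C(a/\varepsilon)^m$. As $\lambda<1$, we get $\mathbf E[\iota(d_x)\mid G]\le C\eta^{4\tau}$. The Mecke formula, applied to $x$ and its nearest neighbour, bounds the first expectation by $Cn^2\delta^m\eta^{4\tau}=CI$.

For the second, apply the formula to $x$, $x'$ and their nearest neighbours. Then $\rho_2(x)\ge\min(d_x,|x-x'|/2)$, where $d_x$ refers to the remaining points, and likewise for $x'$. Given $G$, these two minima are independent, because they depend on disjoint balls. The expectation is thus at most
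$$Cn^4\delta^{2m}\int_{|v|\le Cb}\iota(|v|)^2dv\le Cn^2\eta^{2m}\Big(\eta^{8\tau}b^m+(\eta^{8\tau}\varepsilon^m+\ell_0^m)\log N\Big).$$
Here we used that $\iota(a)^2a^m$ is monotone on $[\ell_0,\varepsilon]$. The right side is at most $C(I^2b^m+n\eta^{2m+4\tau/\lambda})\log N$, which tends to zero. ∎

### 6.4 Heights of the observations

Given $(G,\xi,\mathcal Z)$, the heights of different clusters are independent. On a cluster $\mathcal C$, their law is the normalization of the measure
$$\mu_\xi(\cdot)=\mathbf E^\circ\Big[\mathbf 1\{(g(x))_{x\in\mathcal C}\in\cdot\}\prod_{x\in\mathcal C}\frac{\sqrt{1+|\nabla g(x)|^2}}{\overline W_0(x)}\Big].$$
Since $\mathbf E^\circ V=1$ and $|V-1|\le C\vartheta$, its mass is
$$|\mu_\xi|=(1+O(\vartheta^2))\prod_{x\in\mathcal C}q_\xi(x)^{-1}.\tag{11}$$
In these measures we now undo the truncation of $\Xi_1,\Xi_2$. This costs $O(N^{-2})$ per cluster in total variation and preserves (11).

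After this change, the law of an inactive cluster does not depend on $\xi$. If the cluster is not contained in a bin, then $\pi=0$ near it. Otherwise its points are more than $\delta$ apart, and by (9) its heights are independent with laws $\mathcal N(G(x),\gamma\delta^2)$.

Consider an active cluster with $\rho_2(x)\ge10\sqrt m\,\ell_0$; it has exactly two points. Let $\ell$ be the largest scale not exceeding $\rho_2(x)/(10\sqrt m)$, and let $Q$ be the cube of that scale containing $x$. We call $U_Q$ the *hidden coefficient* of the cluster. The corresponding term of $G$ is affine near the cluster and is supported in $B(x,\rho_2(x)/4)$. These supports are disjoint, and each lies at distance at least $\ell_0$ from all other clusters.

Reveal all coefficients that are not hidden; this can only increase the total variation distance. Given these coefficients and $\mathcal Z$, the Poisson likelihood factorizes over the disjoint supports. So the hidden coefficients are independent. Each has a density $p=p_*e^{\Lambda}$, where $\Lambda$ and its first two derivatives are bounded because $n\ell^m\le1$. By the locality in Lemma 6.2, the heights of different clusters remain independent.

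**Lemma 6.5.** *Let $\mathcal C$ be an active cluster in the $j$th bin. Given $\mathcal Z$ and the revealed coefficients, there are a probability measure $\bar\mu$ and a function $S$, neither depending on $\xi$, with*
$$|S|\le\tfrac34,\qquad\int S\,d\bar\mu=0,\qquad\int S^2d\bar\mu\le C\iota_{\mathcal C},$$
*such that the conditional law of the heights is within squared Hellinger distance $C\delta^{4\tau}\iota_{\mathcal C}$ of $(1+\xi_jS)\bar\mu$.*

*Proof.* *Step 1: linearity.* Suppose first that $\mathcal C$ is connected by steps of length at most $\delta$. Then at most one point of the Matérn process lies within $\delta$ of $\mathcal C$. Let $\varpi$ be the intensity measure of such points, so that $|\varpi|\le1$. Let $\mu_{[v]}$ and $\mu_{[\emptyset]}$ be the weighted laws of the heights when $\omega$ is the single bump at $v$, and when $\omega=0$. Then
$$\mu_\xi=\mu_{[\emptyset]}+\int\big(\tfrac12+\xi_j\pi_j(v)\big)(\mu_{[v]}-\mu_{[\emptyset]})\,\varpi(dv).$$

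Write $\langle\cdot\rangle$ for the average over the hidden coefficient, if there is one. We obtain $\langle\mu_\xi\rangle=\langle\mu_0\rangle+\xi_j\dot\mu$, where
$$\dot\mu=\int\big\langle\pi_j(v)(\mu_{[v]}-\mu_{[\emptyset]})\big\rangle\,\varpi(dv),\qquad\langle\mu_0\rangle\ge\frac12\int\langle\mu_{[v]}+\mu_{[\emptyset]}\rangle\,\varpi(dv).\tag{12}$$
Hence $\dot\mu=S_0\langle\mu_0\rangle$ with $|S_0|\le1/2$.

Let $\bar\mu$ be the normalization of $\langle\mu_0\rangle$, and put $\bar S=\int S_0\,d\bar\mu$ and $S=S_0-\bar S$. By (11), $\bar S=O(\delta^{2\tau})$. Also by (11), $|\mu_\xi|$ depends on the hidden coefficient only through a factor $1+O(\vartheta^2)$. So the law of the heights has $\bar\mu$-density
$$(1+O(\vartheta^2))\,\frac{1+\xi_jS_0}{1+\xi_j\bar S}=1+\xi_jS+O(\delta^{2\tau}|S|+\vartheta^2).$$
In view of (10), it remains to show that $\int\dot\mu^2/\langle\mu_0\rangle\le C\iota_{\mathcal C}$. This is immediate if there is no hidden coefficient, since then $\iota_{\mathcal C}\ge c$.

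*Step 2: the mask.* Let $\mathcal C=\{x,y\}$ have a hidden coefficient $U$ at scale $\ell$. Fix $v$, and let $p'$ be either $p/2$ or $(\frac12+\pi_j(v))p$. Then $p'\le p$. Lemma 6.2 and the form of $p_*$ give $\int|D^2p'|^2/p'\le C$. Let $\mu_*$ be the image of the measure $p'(u)\,du$ under $u\mapsto(G(x),G(y))$.

We compare $\int\mu_{[v]}\,p'\,du$ with $\mu_*$. The weight in $\mu_{[v]}$ is within $C\vartheta$ of one in $L^2$, so removing it costs $C\vartheta^2$ in squared Hellinger distance. For fixed $\omega$, the vector $(Y(x),Y(y))$ is centred Gaussian, with
$$\mathbf EY(x)^2\le\delta^{2\beta},\qquad\mathbf E\big(Y(x)-Y(y)\big)^2\le C\delta^{2\tau}|x-y|^2.$$
Interpolate these two values by the affine function whose gradient is parallel to $y-x$. This shows that adding $Y$ to the two heights is the same as adding an independent centred Gaussian vector $U'$ to $U$, where $\mathbf E|U'|^2\le C\delta^{2\tau}/a_\ell^2$. Lemma 2.2 and (10) give
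$$\mathrm{Hel}^2\Big(\int\mu_{[v]}\,p'\,du,\ \mu_*\Big)\le C\vartheta^2+C\eta^{4\tau}(\varepsilon/\ell)^{\lambda m}\le C\iota_{\mathcal C}.$$

The same bound holds for $\mu_{[\emptyset]}$. Since $\pi_j(v)p$ is the difference of the two choices of $p'$, inequality (2) yields
$$\int\frac{\langle\pi_j(v)(\mu_{[v]}-\mu_{[\emptyset]})\rangle^2}{\langle\mu_{[v]}+\mu_{[\emptyset]}\rangle}\le C\iota_{\mathcal C}.$$
Now use (12) and the Cauchy–Schwarz inequality in $v$.

*Step 3: the remaining case.* Here $\mathcal C$ consists of two points within $\delta$ of each other and a third point farther than $\delta$ from both. Given $\omega$, the third height is independent of the other two. By (9), it has a Gaussian law that does not depend on $\omega$, and it contributes a weight $1+O(\delta^{2\tau})$. Apply Step 1 to the first two points. The additional error is admissible because $\iota_{\mathcal C}=1$. ∎

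### 6.5 The lower bound

**Theorem 6.1.** *Let $1\le m<d$, $\tau>0$ and $s\ge m/4$. Assume (a) or (b), and let $L$ be sufficiently large. Then there is a constant $k$ such that $R_N(N^{-r}\log^{-k}N)\to1$.*

*Proof.* Suppose first that $r_0\le r_1$. We follow Ingster's argument, with $g=0$, $q_\xi=1+A\phi_\xi$, $A=b^s$ and $b^{2s+m/2}=1/(N\log N)$. The second moment of the likelihood ratio of the Poisson mixtures is
$$\mathbf E_{\xi,\xi'}\exp\Big(nA^2\int\phi_\xi\phi_{\xi'}\Big)\le\exp(Cn^2A^4b^m)\to1.$$
Since $A^2=(N\log N)^{-r_0}$, Lemma 6.1 gives the result.

Now suppose that $r_1<r_0$, and use the prior of Section 6.2. Then $A^2$ equals $N^{-r_1}$ up to a power of $\log N$. Lemma 6.1 applies, because in case (a) we have $\|g-G\|_\infty\le C\delta^\beta$ and $\beta\min(s,1)\ge s>2\tau$.

Condition on $\mathcal Z$ and the revealed coefficients, whose joint law does not depend on $\xi$. Replace the law of each active cluster by the law $(1+\xi_jS_{\mathcal C})\bar\mu_{\mathcal C}$ of Lemma 6.5. By Lemma 6.4, the total cost in squared Hellinger distance has expectation at most $C\delta^{4\tau}I\to0$.

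Put $y_{\mathcal C}=\int S_{\mathcal C}^2\,d\bar\mu_{\mathcal C}$. The second moment of the resulting likelihood ratio is
$$\prod_{j=1}^J\frac12\Big(\prod_{\mathcal C\text{ in bin }j}(1+y_{\mathcal C})+\prod_{\mathcal C\text{ in bin }j}(1-y_{\mathcal C})\Big).$$
Each factor equals $\sum_ie_{2i}$, where $e_l$ is the $l$th elementary symmetric polynomial of the $y_{\mathcal C}$ in that bin. Since $e_{2i}\le e_2^i/i!$, the product is at most $\exp(C\sum'\iota_{\mathcal C}\iota_{\mathcal C'})$. By Lemma 6.4, this tends to one in probability. Hence the conditional total variation distance tends to zero in probability, and so does its expectation. ∎

**Corollary 6.1.** *Under the assumptions of Theorem 6.1, the smallest detectable entropy deficit is $N^{-\min(r_0,r_1)}$, up to powers of $\log N$. The exponent equals the classical value $r_0$ if and only if*
$$\tau(m+4\tau)(m+4s)\ge m^2s.$$

*Proof.* Combine Theorems 5.1 and 6.1. The displayed inequality is a rearrangement of $r_1\ge r_0$. ∎

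**Remark 6.1.** For the von Mises–Fisher family on an unknown surface in $\mathbb R^3$ and Lipschitz alternatives, the exponent is
$$\min\Big\{\frac23,\ \frac{4\tau(1+\tau)}{1+3\tau}\Big\},$$
with a transition at $\tau=(\sqrt{33}-3)/12\approx0.229$.

For uniformity on $C^{1,1}$ manifolds, that is $\tau=1$, and $s\ge m/4$, the exponent is always $r_0$ when $m\le6$. When $m\ge7$, it is smaller than $r_0$ exactly for $s>m(m+4)/(m^2-4m-16)$.

**Remark 6.2.** We have not determined the rate for $s<m/4$, nor whether logarithmic factors are needed. The test uses the values of $m,\tau,s$ and $L$.
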